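\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\1}{\mathbf 1}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}

\begin{document}
\title{A canonical robust version of Fisher's confidence interval for $R^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $R^2$ is of order $1/n$, model-free inference on it leads to the following problem: find confidence limits for the squared norm of the mean of a Gaussian vector with a general covariance matrix. Fisher's noncentral chi-square solves it when the matrix is scalar. We prove that, for every covariance matrix, there is one and only one continuous exact pivot that increases with the absolute value of each principal component and tends to one along the first principal axis. Its level sets solve an obstacle problem. It gives nested confidence intervals and unbiased one-sided tests, which improve uniformly when the covariance matrix decreases. We deduce a non-randomized interval for $R^2$ whose coverage tends to the nominal level uniformly over $0\le R^2<1$, under fourth moment conditions.
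\end{abstract}

\section{Introduction}

Consider a real response $Y$ and a vector $X=(X^{(1)},\ldots,X^{(p)})^t$ of explanatory variables, all square integrable, with $\Var(Y)>0$. Write $\alpha_0+\alpha^tX$ for the best affine approximation of $Y$ in $\mathbb L^2$. The coefficient
$$
R^2=\frac{\Var(\alpha^tX)}{\Var(Y)}
$$
makes sense whether or not a regression model holds. We want a confidence interval for it from a sample of size $n$, the dimension $p$ being fixed.

For Gaussian data, Fisher \cite{F} found the law of the empirical coefficient $\widehat R^2$. It depends on no parameter other than $R^2$, and inverting it gives an interval with exact coverage for every value of $R^2$. Without normality, Ogasawara \cite{Og} obtained expansions for this law. Dedecker, Guedj and Taupin \cite{DGT}, following White \cite{W}, gave a Wald interval that requires only fourth moments and a positive limiting variance. This variance vanishes at $R^2=0$, and the Wald interval can undercover badly when $R^2$ is of order $1/n$.

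In that range one observes, in the limit, a vector $Z\sim\N_p(m,\Omega)$, where $\Omega$ is White's covariance matrix and $|m|^2$ is the limit of $nR^2$. Under homoscedasticity $\Omega$ is scalar, $|Z|^2$ is a multiple of a noncentral chi-square, and invariance under rotations singles out Fisher's solution. For other $\Omega$, the direction of $m$ is a nuisance parameter. It cannot be estimated consistently, and invariance no longer removes it. What should then replace Fisher's interval?

In this paper we show that the question has exactly one answer if we ask for two things. The first is exactness. The second is monotonicity: enlarging the absolute value of a principal component of $Z$ should never weaken the evidence that $|m|^2$ is large, and a sufficiently large first component should be conclusive. Theorem \ref{main} states that one and only one procedure meets both requirements. It also has several properties that were not imposed. Its confidence sets are nested intervals, its one-sided tests are unbiased, and less noise always gives more power. Theorem \ref{R2} turns it into an interval for $R^2$ with uniformly exact asymptotic coverage. This interval agrees to first order with that of \cite{DGT} as soon as $nR^2\to\infty$.

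The closest recent work is that of Bei and Navjeevan \cite{BN} on parameters whose gradient may vanish, with $R^2$ as one of their examples. They build minimum distance intervals that are uniformly valid but may be conservative. The same is true of the method of Andrews and Mikusheva \cite{AM}, which Kline, Saggio and S\o lvsten \cite{KSS} apply to quadratic forms. An impossibility result of \cite{BN} is discussed in Remark \ref{remBN}. Exactness by itself is easy to get if one accepts randomization (see Section \ref{sec:fisher}), and Wijsman \cite{Wi} showed how to produce many similar tests in exponential families. The difficulty is to find an exact test with a regular shape. Linnik \cite{Li} proved that sufficiently regular ones do not exist in the Behrens--Fisher problem. We know of no earlier existence or uniqueness theorem for a monotone exact test of $|m|^2=\lambda>0$ when $\Omega$ is not scalar.

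The proof borrows three ideas. Encoding similarity by a differential operator is Wijsman's $D$-method \cite{Wi}. Spreading a measure until it fills a set with a prescribed density is partial balayage; see Gustafsson and Sakai \cite{GS}, and Kow, Larson, Salo and Shahgholian \cite{KLSS} for the Helmholtz operator. Recovering a set from its exterior potential is the inverse problem of potential theory; see Isakov \cite{Is}. The main new step is Lemma \ref{key}, a monotonicity property specific to Gaussian densities. It gives both the shape of our tests and their uniqueness.

Section \ref{sec:known} collects the known results that we use. Section \ref{sec:gauss} solves the Gaussian problem, and Section \ref{sec:R2} gives the interval for $R^2$. Section \ref{sec:rel} deals with nearly exact tests, partial correlations and dependent data.

\section{Previous known results}\label{sec:known}

We first describe the two existing intervals, and then list the analytic facts needed later. Throughout, $|\cdot|$ is the Euclidean norm, $\Phi$ is the standard normal distribution function, and $c_\delta=\Phi^{-1}(1-\delta/2)$.

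\subsection{The intervals of Wald and Fisher}\label{sec:fisher}

Let $\varepsilon=Y-\alpha_0-\alpha^tX$. Suppose that $X$ has an invertible covariance matrix and that fourth moments exist. It is shown in \cite{DGT} that $\sqrt n(\widehat R^2-R^2)$ converges in law to $\N(0,V)$, and a consistent estimator $\widehat V_n$ of $V$ is given. The variance can be written
\begin{equation}\label{V}
V=\frac{\E\big[\big((1-R^2)(Y-\E Y)^2-\varepsilon^2\big)^2\big]}{\Var(Y)^2}.
\end{equation}
If $V>0$, the interval $\widehat R^2\pm c_\delta(\widehat V_n/n)^{1/2}$ has asymptotic level $1-\delta$. This is not uniform near $R^2=0$. For Gaussian data with $nR^2\to0$, one has $\widehat V_n=4\widehat R^2(1+o_P(1))$, and the coverage tends to $\PP(\chi^2_p\le4c_\delta^2)$. For $p=20$ and $\delta=0.05$, this is below $25\%$.

Let $\chi_p(\cdot\,;\lambda)$ be the distribution function of the chi-square law with $p$ degrees of freedom and noncentrality $\lambda$. If $Z\sim\N_p(m,\omega I)$, the limiting form of Fisher's interval inverts the uniform variable $\chi_p(|Z|^2/\omega;|m|^2/\omega)$. If $Z\sim \N_p(m,\Omega)$ and $\omega_1$ is the largest eigenvalue of $\Omega$, one can return to the scalar case by adding to $Z$ an independent $\N_p(0,\omega_1I-\Omega)$ vector. The resulting procedure is exact, but it is randomized and discards information.

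\subsection{Analytic tools}\label{sec:tools}

For $\lambda\ge0$, let $L=(\Delta-\lambda)/2$, acting on distributions on $\R^p$.

\paragraph{Kato's inequality \cite{Ka}.} If $f$ and $\Delta f$ are locally integrable, then $\Delta f^+\ge\1_{f>0}\Delta f$.

\paragraph{Interior regularity \cite{GT}.} If $f\in\mathbb L^1$ and $Lf\in\mathbb L^\infty$, then $f\in W^{2,q}_{\loc}$ for all $q<\infty$, so $f$ is $C^1$. The local bounds depend on $f$ only through $\|f\|_1$ and $\|Lf\|_\infty$, and are uniform for bounded $\lambda$. A function $f$ in $W^{2,q}_{\loc}$ satisfies $Lf=0$ almost everywhere on $\{f=0\}$. It is smooth on any open set where $Lf$ is smooth, and real analytic on any open set where $Lf=0$.

\paragraph{Potentials.} Let $\lambda>0$. The operator $G=(-L)^{-1}$ is the convolution with $\int_0^\infty e^{-\lambda t/2}\N_p(0,tI)\,dt$. This kernel, its gradient and its product with $|y|$ are integrable. Let $(B_t)$ be a Brownian motion started at $y$, and let $T$ be its exit time from an open set $O$. Put
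$$
Q_tf(y)=\E_y\big[e^{-\lambda t/2}f(B_t)\1_{t<T}\big],\qquad G_O=\int_0^\infty Q_t\,dt.
$$
If $f$ is bounded and continuous on $\overline O$ and $Lf$ is bounded in $O$, Dynkin's formula reads
\begin{equation}\label{dynkin}
f(y)=\E_y\big[e^{-\lambda T/2}f(B_T)\big]+G_O(-Lf)(y),\qquad y\in O,
\end{equation}
where the integrand is $0$ when $T=\infty$. Since $G_OQ_t=\int_t^\infty Q_r\,dr$, bounded functions $a\ge0$ and $b\ge Q_\tau a$ on $O$ satisfy
\begin{equation}\label{semigroup}
G_O(a-b)\le\int_0^\tau Q_ta\,dt\qquad\text{and}\qquad G_OQ_ta\le G_Oa.
\end{equation}

\section{The unique monotone exact interval in the Gaussian problem}\label{sec:gauss}

This section contains the main theorem and its proof. We observe $Z\sim\N_p(m,\Omega)$, where $\Omega$ is known and positive definite. Let $\omega_1\ge\cdots\ge\omega_p$ be its eigenvalues. Coordinates are taken in a corresponding orthonormal eigenbasis $e_1,\ldots,e_p$. Let $\Pi$ be the orthogonal projection on the eigenspace of $\omega_1$, and let $H=\ker\Pi$. Note that $H\subset\{z_1=0\}$.

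A set $C\subset\R^p$, seen as an acceptance region, is called
\begin{itemize}
\item \emph{monotone} if $z\in C$ and $|z'_j|\le|z_j|$ for all $j$ imply $z'\in C$;
\item \emph{proper} if it does not contain the whole line $\R e_1$;
\item \emph{$s$-exact at $\lambda$} if $\PP_m(Z\in C)=s$ whenever $|m|^2=\lambda$.
\end{itemize}

\begin{Theorem}\label{main}
There is exactly one continuous function $F=F_\Omega:\R^p\times[0,\infty)\to[0,1]$ such that:
\begin{enumerate}
\item For every $m$, the variable $F(Z,|m|^2)$ is uniform on $[0,1]$.
\item For every $\lambda$, $F(z,\lambda)$ is a nondecreasing function of $|z_1|,\ldots,|z_p|$, and $F(re_1,\lambda)\to1$ as $r\to\infty$.
\end{enumerate}
Moreover, for each $\lambda>0$ and $s\in(0,1)$, the set $\{z:F(z,\lambda)<s\}$ is, up to null sets, the only proper monotone set that is $s$-exact at $\lambda$.
\end{Theorem}

\begin{Proposition}\label{prop}
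The function $F$ has the following properties, for all $s\in(0,1)$.
\begin{enumerate}
\item $F(z,\lambda)$ is nonincreasing in $\lambda$ and tends to $0$ as $\lambda\to\infty$. Hence
$$\{\lambda\ge0:\delta/2\le F(Z,\lambda)\le1-\delta/2\}$$
is a compact interval. It covers $|m|^2$ with probability exactly $1-\delta$.
\item The quantity $s-\PP_m(F(Z,\lambda)<s)$ has the same sign as $|m|^2-\lambda$.
\item If $\Omega'-\Omega$ is positive semidefinite and $Z'\sim\N_p(m,\Omega')$, then for all $m$ and $\lambda$,
$$
\big|s-\PP_m(F_\Omega(Z,\lambda)<s)\big|\ \ge\ \big|s-\PP_m(F_{\Omega'}(Z',\lambda)<s)\big|.
$$
\item One has $F(z,\lambda)\ge\chi_p(|\Pi z|^2/\omega_1;\lambda/\omega_1)$, with equality if $\Omega$ is scalar or if $z\in H$. For $\lambda>0$,
\begin{equation}\label{upper}
F(z,\lambda)\le\frac{\int_{-\infty}^0M_t\,dt}{\int_{-\infty}^{1/\omega_1}M_t\,dt},
\quad\text{where}\quad
M_t=e^{\lambda t/2}\prod_{j=1}^p\frac{1}{\sqrt{1-t\omega_j}}\exp\Big(-\frac{tz_j^2}{2(1-t\omega_j)}\Big).
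\end{equation}
\item For $c>0$ and $U$ orthogonal, $F_{c^2U\Omega U^t}(cUz,c^2\lambda)=F_\Omega(z,\lambda)$.
\end{enumerate}
\end{Proposition}

\begin{Remark}
After a linear change of variables, these results cover any positive definite quadratic form of $m$. Take $\Omega'=\omega_1I$ in Item 3. It then says that the one-sided tests based on $F$ are at least as powerful, at every alternative, as the randomized tests of Section \ref{sec:fisher}.
\end{Remark}

\begin{Remark}\label{price}
Exactness has a price, which the theorem identifies. By Item 4, $F$ vanishes precisely on $H$. If $\Omega$ is not scalar, the acceptance regions therefore contain a nontrivial subspace, and by uniqueness no bounded monotone region is exact at any $\lambda>0$. The regions are thin far from the origin: by Item 3, their probability tends to $0$ as $|m|\to\infty$, even along $H$. We make no claim of admissibility. See Perlman and Wu \cite{PW} for a critical view of similarity as a requirement.
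\end{Remark}

\begin{Remark}
Like Fisher's interval, the interval of Item 1 is empty when $F(Z,0)<\delta/2$. To avoid this, let $\delta(\lambda)$ increase continuously from $\delta(0)=0$ to $\delta/2$. The set $\{\lambda:0\le F(Z,\lambda)-\delta(\lambda)\le1-\delta\}$ is then an exact interval that is never empty.
\end{Remark}

\begin{Remark}\label{remBN}
Proposition 3.2 of \cite{BN} excludes exact confidence limits for a quadratic form under a regularity condition: the distribution function of the error must have a derivative at $0$ that is bounded below uniformly in $m$. There is no conflict with Theorem \ref{main}. The errors of our limits, like those of Fisher's, spread over a range of order $|m|$. Remark 3.2 of \cite{BN} leaves this possibility open.
\end{Remark}

\subsection{An obstacle problem}

Let $J=\Omega^{-1}$, and let $t_*=1/\omega_1$ be its smallest eigenvalue. We work with the variable $y=Jz$, which preserves monotone and proper sets. Let $\gamma$ be the density of $\N_p(0,J)$. Under $\PP_m$, the vector $JZ$ has density $e^{m^ty-m^tJm/2}\gamma(y)$.

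Fix $\lambda\ge0$. For $t\le t_*$ and $0<\tau\le t_*$, define
$$
g_t=e^{\lambda t/2}\N_p(0,J-tI),\qquad w_\tau=\int_0^\tau g_t\,dt,\qquad w=w_{t_*}.
$$
For $t<t_*$ we identify $g_t$ with its density, so that $g_0=\gamma$. The measure $g_{t_*}$ is carried by $H$. The heat equation gives $\partial_tg_t=-Lg_t$, and therefore
$$Lw_\tau=\gamma-g_\tau.$$
The function $w$ has all exponential moments. Outside $H$ it is smooth and can be differentiated under the integral sign. It is continuous from $\R^p$ to $(0,\infty]$. Indeed, if $\Pi$ has rank one, then $g_t=O((t_*-t)^{-1/2})$ uniformly and dominated convergence applies. Otherwise $w=\infty$ on $H$ and Fatou's lemma applies.

Fix $s\in(0,1)$ and $\tau\in(0,t_*]$. A \emph{supersolution} is an integrable function $v\ge0$ such that
$$\rho_v:=Lv+sg_\tau$$
is an integrable function with $\rho_v\le\gamma$. It is a \emph{solution} if in addition $\rho_v\ge0$, and $\rho_v=\gamma$ almost everywhere on $\{v>0\}$. Informally, the mass $sg_\tau$ spreads until its density nowhere exceeds $\gamma$. We need the case $\tau=t_*$; smaller values of $\tau$ serve as smooth approximations.

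\begin{Lemma}\label{obstacle}
There is a unique solution $v$, and it lies below every supersolution. The function $u=sw_\tau-v$ is $C^1$ and satisfies
$$0\le u\le sw_\tau,\qquad Lu=s\gamma-\rho_v.$$
If $(\Omega_n,\lambda_n,\tau_n)\to(\Omega,\lambda,\tau)$, then $u_n\to u$ locally uniformly and $\rho_{v_n}\to\rho_v$ weakly-$*$ in $\mathbb L^\infty$.
\end{Lemma}

\pf{Lemma \ref{obstacle}}
Let $v$ be a solution, $\tilde v$ a supersolution, and $d=v-\tilde v$. On $\{d>0\}$ we have $\rho_v=\gamma$, so $\Delta d=\lambda d+2(\gamma-\rho_{\tilde v})\ge0$ there. By Kato's inequality $d^+$ is subharmonic. It is also integrable, so the mean value inequality on large balls gives $d^+=0$. This proves comparison and uniqueness. Since $sw_\tau$ is a supersolution, the bounds on $u$ follow. Interior regularity shows that $u$ is $C^1$.

Suppose that $\lambda>0$ and $\tau<t_*$. The functional
\begin{equation}\label{energy}
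v\longmapsto\int\Big(\tfrac14|\nabla v|^2+\tfrac\lambda4v^2+\gamma v^+-sg_\tau v\Big)
\end{equation}
is strictly convex, continuous and coercive on $W^{1,2}(\R^p)$. Its minimizer $v$ is nonnegative, because replacing $v$ by $v^+$ does not increase it. The subdifferential condition at the minimum is $Lv+sg_\tau=\varphi\gamma$, with $0\le\varphi\le1$ and $\varphi=1$ on $\{v>0\}$. Thus $v=G(sg_\tau-\varphi\gamma)$ is integrable, and it is a solution.

Now take a convergent sequence of parameters for which solutions $v_n$ exist. The corresponding functions $w_{\tau_n}$ converge to $w_\tau$ in $\mathbb L^1$. The $u_n$ are bounded in $\mathbb L^1$, and the $Lu_n$ are bounded in $\mathbb L^\infty$. Along a subsequence, $u_n\to u$ locally uniformly and $\rho_{v_n}\to\rho$ weakly-$*$. Then $v_n\to v:=sw_\tau-u$ in $\mathbb L^1_{\loc}$, and
$$0\le v\le sw_\tau,\qquad Lv+sg_\tau=\rho,\qquad 0\le\rho\le\gamma.$$
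For compact $K$, the identity $\int_Kv_n(\gamma_n-\rho_{v_n})=0$ passes to the limit. So $v$ is a solution. This gives existence for $\lambda=0$ and for $\tau=t_*$. Together with uniqueness, it also gives the last assertion. \qed

\subsection{Construction of $F$}

We always use the continuous version $v=sw_\tau-u$, with values in $[0,\infty]$. By uniqueness it is invariant under the orthogonal maps that commute with $\Omega$. In particular it is even in each coordinate. For $\tau=t_*$, denote the solution by $v_s$ and define the open set
$$A_s=A_s(\lambda)=\{v_s>0\}.$$

\begin{Lemma}\label{sets}
The following statements hold.
\begin{enumerate}
\item One has $\rho_{v_s}=\gamma\1_{A_s}$. For every $m$,
\begin{equation}\label{power}
s-\PP_m(JZ\in A_s)=\frac{|m|^2-\lambda}2\int e^{m^ty-m^tJm/2}u(y)\,dy,
\end{equation}
and the integral is positive.
\item $H\subset A_s$.
\item If $s<s'$, then $\overline{A_s}\subset A_{s'}$.
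\end{enumerate}
\end{Lemma}

\pf{Lemma \ref{sets}}
Outside the null set $H$, the function $v_s$ is in $W^{2,q}_{\loc}$ and $\rho_{v_s}=Lv_s$. Hence $\rho_{v_s}=0$ almost everywhere on $\{v_s=0\}$, and $Lu=(s-\1_{A_s})\gamma$. In particular $u$ is not identically zero. Test this equation against $e^{m^ty}$ times a smooth cutoff, and remove the cutoff using $0\le u\le sw$. This gives \eqref{power}.

If $\Pi$ has rank at least two, Item 2 holds because $w=\infty$ on $H$. Otherwise write $y=(y_1,y')$. Then
$$g_{t_*-r}(y)=r^{-1/2}e^{-y_1^2/(2r)}c(r,y'),$$
where $c$ is positive and continuous up to $r=0$. Keeping only $r\le y_1^2$ in the integral, we get $w(0,y')-w(y_1,y')\ge c'|y_1|$ for small $y_1$, with $c'>0$. Since $u$ is $C^1$ and even in $y_1$, we have $u(y_1,y')-u(0,y')=o(y_1)$. Thus $v_s(0,y')>v_s(y_1,y')\ge0$ for small $y_1\ne0$.

For Item 3, we adapt the usual nondegeneracy argument for the obstacle problem \cite{Ca}. Let $\kappa=s'/s$. The function $v_{s'}/\kappa$ is a supersolution for $s$, so $v_{s'}\ge\kappa v_s$. Suppose that $y_0\in\overline{A_s}$ and $v_{s'}(y_0)=0$. By Item 2, some closed ball $K$ centered at $y_0$ avoids $H$. Let $c=(\kappa-1)\min_K\gamma/(2p)$. Choose a small $h$ with $y_0+h\in A_s$, and set
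$$
d(y)=\kappa v_s(y+h)-v_{s'}(y)-c|y-y_0|^2.
$$
Then $d(y_0)>0$. If $h$ is small enough, $d<0$ on $\partial K$, and on $K\cap\{d>0\}$ we have
$$\Delta d\ge2\kappa\gamma(y+h)-2\gamma(y)-2pc>0.$$
This contradicts the maximum principle. \qed

\medskip
We now define, with the convention $\inf\emptyset=1$,
\begin{equation}\label{defF}
F(z,\lambda)=\inf\{s\in(0,1):Jz\in A_s(\lambda)\}.
\end{equation}
In the variable $y$, the set $\{F<s\}=\bigcup_{r<s}A_r$ is open and the set $\{F\le s\}=\bigcap_{r>s}\overline{A_r}$ is closed. So $F$ is continuous in $z$. By \eqref{power}, $F(Z,|m|^2)$ is uniform, and $\{F<s\}$ differs from $A_s$ by a null set. The infimum may be restricted to rational $s$, so Lemma \ref{obstacle} also shows that $F$ is a Borel function of $(z,\lambda,\Omega)$.

\subsection{Monotonicity in the parameter and in the data}

Both monotonicity properties rest on one observation. Brownian motion killed at rate $\lambda/2$ carries the source $sg_\tau$ in time $\tau$ to $s\gamma$, which is already below $\gamma$. This is the hypothesis of \eqref{semigroup}.

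\begin{Lemma}\label{lambda}
Let $0\le\lambda<\lambda'$ and $\beta=(\lambda'-\lambda)/2$. Then
$$F(z,\lambda')\le F(z,\lambda)\le e^{\beta t_*}F(z,\lambda').$$
\end{Lemma}

\pf{Lemma \ref{lambda}}
Primes denote objects built with $\lambda'$. Thus $L'=L-\beta$ and $g'_\tau=e^{\beta\tau}g_\tau$. First let $\lambda>0$ and $\tau<t_*$. Take $O=\{v>0\}$ and $a=sg_\tau$. By \eqref{dynkin}, $v=G_O(a-\gamma)$. Since $Q_\tau a\le s\gamma\le\gamma$, \eqref{semigroup} gives
$$
v\le\int_0^\tau Q_ta\,dt=\int_0^\tau e^{\beta t}Q'_ta\,dt,
\qquad\text{hence}\qquad
\beta G'_Ov\le(e^{\beta\tau}-1)G'_Oa.
$$
On $\partial O$ we have $v'-v\ge0$. In $O$,
$$
-L'(v'-v)=(e^{\beta\tau}-1)a-\beta v+\gamma-\rho_{v'}\ge(e^{\beta\tau}-1)a-\beta v.
$$
By \eqref{dynkin}, $v'\ge v$ in $O$, and so everywhere. Lemma \ref{obstacle} extends this, outside $H$, to $\tau=t_*$ and to $\lambda=0$. Therefore $A_s(\lambda)\subset A_s(\lambda')$, which is the first inequality.

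If $se^{\beta t_*}<1$, the solution for $(se^{\beta t_*},\lambda)$ is a supersolution for $(s,\lambda')$. So $A_s(\lambda')\subset A_{se^{\beta t_*}}(\lambda)$, which gives the second inequality. \qed

\medskip
The next lemma makes no assumption on the sign of $v$. This is what allows us to use it again for uniqueness.

\begin{Lemma}\label{key}
Let $\lambda>0$ and $j\in\{1,\ldots,p\}$. Let $C$ be an open set, symmetric under $y_j\mapsto-y_j$. Put
$$u=G\big((\1_C-s)\gamma\big),\qquad v=sw-u,\qquad O=C\cap\{y_j>0\}.$$
Assume that $\partial O\cap\{y_j>0\}$ does not meet $H$, and that $v$ and $\nabla v$ vanish on this set. Then $\partial_j(v/\gamma)\le0$ on $O\setminus H$.
\end{Lemma}

\pf{Lemma \ref{key}}
The function $u$ is $C^1$, even in $y_j$, and smooth in $C$. The functions $u$, $\nabla u$ and $y_ju$ are bounded. Define
$$
D=\omega_j^{-1}\partial_j+y_j,\qquad k_t=-\partial_jg_t=\frac{y_j\,g_t}{\omega_j^{-1}-t}\quad(t<t_*).
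$$
The function $k_t$ is odd in $y_j$ and nonnegative on $\{y_j\ge0\}$. Direct computation gives
$$
Dg_t=-tk_t,\qquad LD=DL+\partial_j,\qquad Dv=\omega_j^{-1}\gamma\,\partial_j(v/\gamma).
$$

For $0<\tau<t_*$, put $v^\tau=sw_\tau-u$, $f=-\partial_jv^\tau$, $q=-Dv^\tau$ and $a=sk_\tau$. The functions $f$ and $q$ are bounded and continuous. In $O$ we have $Lv^\tau=\gamma-sg_\tau$, and hence
\begin{equation}\label{system}
-Lf=a-k_0,\qquad -Lq=\tau a-f.
\end{equation}
Both $f$ and $q$ vanish on $\{y_j=0\}$. On the rest of $\partial O$, we use $v^\tau=v-s\int_\tau^{t_*}g_t\,dt$ and the assumption on $v$. With $r_\tau=\int_\tau^{t_*}k_t\,dt$, we obtain
$$
f=-sr_\tau\le0,\qquad q=-s\int_\tau^{t_*}tk_t\,dt\ge-st_*r_\tau\qquad\text{on }\partial O.
$$

The semigroup killed outside $O$ is dominated by the semigroup killed outside $\{y_j>0\}$. By the reflection principle, the latter acts on the odd function $a$ as the free semigroup does. Thus, in $O$,
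$$Q_\tau a(y)\le e^{-\lambda\tau/2}\E_y[a(B_\tau)]=sk_0(y)\le k_0(y).$$
The first equation of \eqref{system}, with \eqref{dynkin} and \eqref{semigroup}, now gives
$$
f\le G_O(a-k_0)\le\int_0^\tau Q_ta\,dt,\qquad\text{so}\qquad G_Of\le\tau G_Oa.
$$
The second equation then gives
\begin{equation}\label{qbound}
q(y)\ge-st_*\,\E_y\big[e^{-\lambda T/2}r_\tau(B_T)\big],\qquad y\in O.
\end{equation}

It remains to let $\tau\uparrow t_*$. The bounded function $K_\tau=\int_{-\infty}^\tau k_t\,dt$ is nonnegative on $\overline O$, and $-LK_\tau=k_\tau\ge0$ in $O$. By \eqref{dynkin}, $\E_y[e^{-\lambda T/2}K_\tau(B_T)]\le K_\tau(y)$. Monotone convergence yields
$$
\E_y\big[e^{-\lambda T/2}r_0(B_T)\big]\le\int_{-\infty}^{t_*}k_t(y)\,dt<\infty\qquad\text{for }y\in O\setminus H.
$$
By dominated convergence, the right side of \eqref{qbound} tends to $0$. The left side tends to $-Dv(y)$. \qed

\begin{Corollary}\label{solid}
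The sets $A_s(\lambda)$ are monotone.
\end{Corollary}

\pf{Corollary \ref{solid}}
Let $\lambda>0$. The boundary of $A_s$ avoids $H$. The function $v_s$ is nonnegative and $C^1$ outside $H$, so $v_s$ and $\nabla v_s$ vanish outside $A_s$. Lemma \ref{key} therefore applies to $C=A_s$ for every $j$. It follows that $v_s/\gamma$ is nonincreasing in each coordinate on the open positive orthant. By Lemma \ref{obstacle}, this remains true for $\lambda=0$. Continuity and evenness finish the proof. \qed

\subsection{Uniqueness}

\begin{Lemma}\label{unique}
Let $\lambda>0$ and $s\in(0,1)$. Let $C_0$ be a proper monotone set such that $\PP_m(JZ\in C_0)=s$ whenever $|m|^2=\lambda$. Then $C_0=A_s(\lambda)$ up to a null set.
\end{Lemma}

\pf{Lemma \ref{unique}}
Let $C$ be the interior of $C_0$. The closure $\overline{C_0}$ is monotone and lies in a slab $\{|y_1|\le c\}$. If $y\notin C$ and $|y'_j|>|y_j|$ for all $j$, then $y'\notin\overline{C_0}$. Consequently, every point outside $C$ is a limit of points outside $\overline{C_0}$. Also, within each orthant, a line parallel to the diagonal of that orthant meets $\partial C_0$ at most once. Hence $\partial C_0$ is a null set.

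Define $u$ and $v$ from $C$ as in Lemma \ref{key}. Since $w=G(g_{t_*}-\gamma)$, we have
$$v=G\mu,\qquad\text{where}\quad\mu=sg_{t_*}-\gamma\1_C.$$
We shall show that $v$ is the solution of the obstacle problem.

The signed measure $\mu$ is carried by the slab, and $\widehat\mu(\zeta)=\int e^{\zeta^ty}\mu(dy)$ is entire on $\mathbb C^p$. For real $m$ with $|m|^2=\lambda$,
$$\widehat\mu(m)=e^{m^tJm/2}\big(s-\PP_m(JZ\in C)\big)=0.$$
Let $e$ be a unit vector orthogonal to $e_1$. The entire function $x\mapsto\widehat\mu\big(\sqrt\lambda(e_1\cos x+e\sin x)\big)$ vanishes for real $x$, and so for imaginary $x$. Therefore
$$
\widehat\mu(\kappa,i\vartheta)=0\qquad\text{for all }\vartheta\in\R^{p-1},\quad\text{where }\kappa=\sqrt{\lambda+|\vartheta|^2}.
$$
(For $p=1$ this is the hypothesis itself.) The Fourier transform of the kernel of $G$ in the last $p-1$ variables is $\kappa^{-1}e^{-\kappa|y_1|}$. So, for $y_1>c$,
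$$
\int v(y_1,y')e^{i\vartheta^ty'}dy'=\kappa^{-1}e^{-\kappa y_1}\widehat\mu(\kappa,i\vartheta)=0.
$$
Thus $v=0$ on $\{y_1>c\}$.

On the open set $\{y_1>0\}\setminus\overline{C_0}$ we have $Lv=0$, so $v$ is analytic there. From any point of this set, the ray of direction $e_1$ stays in the set and reaches $\{y_1>c\}$. Hence $v$ vanishes on the whole set. Since $v$ is $C^1$ on $\{y_1>0\}$, both $v$ and $\nabla v$ vanish on $\{y_1>0\}\setminus C$.

Lemma \ref{key} with $j=1$ now shows that $\partial_1(v/\gamma)\le0$ throughout $\{y_1>0\}$. As $v$ vanishes for large $y_1$, we get $v\ge0$ on this half-space. By symmetry $v\ge0$ almost everywhere. Moreover $\rho_v=\gamma\1_C$, and $v=0$ almost everywhere outside $C$. So $v$ is a solution for $\tau=t_*$. By Lemmas \ref{obstacle} and \ref{sets}, $\1_C=\1_{A_s}$ almost everywhere. \qed

\subsection{End of the proofs}

\pf{Proposition \ref{prop}, Items 1 to 4}
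Here $F$ is the function \eqref{defF}. Item 2 is \eqref{power}.

For Item 3, let primes denote objects built with $\Omega'$. The matrix $J-J'$ is positive semidefinite and $t'_*\le t_*$. Let $N=\N_p(0,J-J')$, so that $g'_t*N=g_t$. Then $u'*N\le sw_{t'_*}\le sw$. The function $\tilde v=sw-u'*N$ is therefore nonnegative, and
$$\rho_{\tilde v}=\rho_{v'}*N\le\gamma'*N=\gamma.$$
So $\tilde v$ is a supersolution, and $u\ge u'*N$. It follows that the integral in \eqref{power} is at least as large for $\Omega$ as for $\Omega'$. This is Item 3.

If $\Omega$ is scalar, $A_s$ is monotone and invariant under rotations, so it is a centered ball. Its radius is fixed by \eqref{power}, and we get $F(z,\lambda)=\chi_p(|z|^2/\omega_1;\lambda/\omega_1)$. For general $\Omega$, take $\Omega'=\omega_1I$ above. Then $t'_*=t_*$, the measure $N$ is carried by $H$, and $v\le\tilde v=v'*N$. Hence $y\in A_s$ implies $\Pi y\in A'_s$. Since $\Pi Jz=J'\Pi z$, this is the lower bound of Item 4. Both sides vanish on $H$ by Lemma \ref{sets}.

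For $\lambda>0$ we have $u=G((\1_{A_s}-s)\gamma)\le(1-s)G\gamma$. So $v_s>0$ wherever $s>G\gamma/(G\gamma+w)$. Now $G\gamma=\int_{-\infty}^0g_t\,dt$ and $g_t(Jz)/\gamma(Jz)=M_t$, which proves \eqref{upper}. The right side of \eqref{upper} tends to $0$ as $\lambda\to\infty$. With Lemma \ref{lambda}, this gives Item 1. \qed

\pf{Theorem \ref{main} and of Item 5}
The function \eqref{defF} is continuous in $z$. By Lemma \ref{lambda} it is Lipschitz in $\lambda$, uniformly in $z$, so it is jointly continuous. Property 1 was checked after \eqref{defF}. Property 2 follows from Corollary \ref{solid} and the lower bound of Item 4. The last assertion of the theorem is Lemma \ref{unique}.

Let $\widetilde F$ be another continuous function with properties 1 and 2. For $\lambda>0$, the sets $\{\widetilde F(\cdot,\lambda)<s\}$ are proper, monotone and $s$-exact at $\lambda$. Applying Lemma \ref{unique} to all rational $s$ gives $\widetilde F(\cdot,\lambda)=F(\cdot,\lambda)$ almost everywhere. By continuity $\widetilde F=F$ everywhere, including at $\lambda=0$. Finally, \eqref{defF} does not depend on the choice of eigenbasis, so Item 5 follows from uniqueness. \qed

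\section{Uniformly exact confidence interval for $R^2$}\label{sec:R2}

We return to regression. We write $R^2/(1-R^2)$ as a squared norm, apply $F$ with an estimated covariance matrix, and prove that the coverage converges uniformly.

\subsection{Definition and properties of the interval}

Assume that the covariance matrix $\Sigma$ of $X$ is invertible and that $\sigma^2=\E(\varepsilon^2)>0$. Put
$$
\widetilde X=\Sigma^{-1/2}(X-\E X),\qquad\tilde\varepsilon=\varepsilon/\sigma,\qquad\eta=\Sigma^{1/2}\alpha/\sigma,
$$
so that $|\eta|^2=R^2/(1-R^2)$. Let $S=(\widetilde X^t,\tilde\varepsilon)^t$. Writing $P$ for the law of $(Y,X)$, define
$$
\xi=\widetilde X\tilde\varepsilon+\tfrac12\big(\widetilde X\widetilde X^t-\tilde\varepsilon^2I\big)\eta,\qquad\Omega(P)=\E(\xi\xi^t).
$$
The vector $\xi$ is centered. At $R^2=0$, $\Omega(P)$ is White's matrix $\E(\tilde\varepsilon^2\widetilde X\widetilde X^t)$.

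\begin{Assumption}\label{A}
The law $P$ ranges over a class $\mathcal P$ on which $|S|^4$ is uniformly integrable and the smallest eigenvalue of $(1-R^2)\Omega(P)$ is bounded away from $0$.
\end{Assumption}

\begin{Remark}
For $x\in\R^p$, one has $x^t\xi=S^tMS$, where $M$ is symmetric and its Frobenius norm satisfies $\|M\|^2\ge|x|^2(1+|\eta|^2)/8$. So the eigenvalue condition holds if, for some $c>0$, $\E(S^tMS)^2\ge c\|M\|^2$ for all symmetric $M$ and all $P\in\mathcal P$. For a single law, this is the linear independence condition used in \cite{DGT} to ensure $V>0$. For all nondegenerate Gaussian laws it holds with $c=2$.
\end{Remark}

Consider $n$ independent copies of $(Y,X)$. Replace the means, $\Sigma$, $\alpha$ and $\sigma$ by their empirical versions, and the errors by the least squares residuals. This defines $\widehat\eta$ and $\widehat\xi_1,\ldots,\widehat\xi_n$, with $|\widehat\eta|^2=\widehat R^2/(1-\widehat R^2)$. Let $\widehat\Omega=n^{-1}\sum_i\widehat\xi_i\widehat\xi_i^t$.

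One precaution is needed before plugging in $\widehat\Omega$. The subspace $H$ of Remark \ref{price} now depends on the data, and for discrete data $\widehat\eta$ might fall in it. We therefore average over matrices close to $\widehat\Omega$. For $k\ge p$, let
$$
F^{(k)}_\Omega(z,\lambda)=\E\,F_W(z,\lambda),\qquad W=\frac1k\sum_{i=1}^kN_iN_i^t,\quad N_i\ \text{i.i.d. }\N_p(0,\Omega).
$$
This is a deterministic function. It is continuous, it decreases to $0$ in $\lambda$, and it satisfies Item 5 of Proposition \ref{prop}. With $k_n=p+\lfloor\sqrt n\rfloor$, define
$$
\widehat F_n(r)=F^{(k_n)}_{\widehat\Omega}\Big(\sqrt n\,\widehat\eta,\ \frac{nr}{1-r}\Big),\qquad
I_n=\Big\{r\in[0,1):\frac\delta2\le\widehat F_n(r)\le1-\frac\delta2\Big\}.
$$
We set $\widehat F_n=0$ if $\widehat\Omega$ is undefined or singular. The set $I_n$ is an interval. It is not randomized and does not depend on the order of the observations. It is also invariant under invertible affine maps of $X$ and of $Y$, since these multiply $\widehat\eta$ and the $\widehat\xi_i$ by a common orthogonal matrix.

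\begin{Theorem}\label{R2}
Suppose that Assumption \ref{A} holds.
\begin{enumerate}
\item The law of $\widehat F_n(R^2)$ converges to the uniform law, uniformly over $\mathcal P$. In particular,
$$
\lim_{n\to\infty}\ \sup_{P\in\mathcal P}\big|\PP_P(R^2\in I_n)-(1-\delta)\big|=0.
$$
\item Along any sequence $P_n\in\mathcal P$ with $nR^2\to\infty$, the endpoints of $I_n$ are
$$\widehat R^2\pm c_\delta\sqrt{V/n}\,(1+o_P(1)),$$
where $V=V(P_n)$ is given by \eqref{V}.
\item Let $P_n\in\mathcal P$ be normalized so that $\Sigma=I$. If $nR^2$ is bounded and $\Omega(P_n)\to\Omega$, then for every $\lambda\ge0$,
$$\widehat F_n(\lambda/n)=F_\Omega(\sqrt n\,\widehat\eta,\lambda)+o_P(1).$$
For $\Omega=I$, the right side is Fisher's pivot $\chi_p(n\widehat R^2;\lambda)$, up to $o_P(1)$.
\end{enumerate}
\end{Theorem}

\subsection{Two limit lemmas}

Let $\Omega$ be positive definite. We consider deterministic sequences $m_n\in\R^p$ and $\lambda_n\ge0$ of two kinds, and attach a continuous function $f$ to each.
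\begin{itemize}
\item[(a)] $m_n\to m$ and $\lambda_n\to\lambda$. Then $f(h)=F_\Omega(m+h,\lambda)$.
\item[(b)] $|m_n|\to\infty$, $m_n/|m_n|\to\nu$ and $\sqrt{\lambda_n}-|m_n|\to b\in\R$. Then $f(h)=\Phi\big((\nu^th-b)/\sqrt{\nu^t\Omega\nu}\big)$.
\end{itemize}

\begin{Lemma}\label{limit}
If $\Omega_n\to\Omega$, then in both cases $f_n(h)=F_{\Omega_n}(m_n+h,\lambda_n)$ converges to $f$ in $\mathbb L^1_{\loc}$.
\end{Lemma}

\pf{Lemma \ref{limit}}
In case (a), Lemmas \ref{obstacle} and \ref{sets} show that the indicators of the sets $A_s$ converge weakly on bounded sets. The limit is again an indicator, so they converge in $\mathbb L^1_{\loc}$. We conclude with the formula $F(z,\lambda)=\int_0^1(1-\1_{A_s}(Jz))\,ds$ and the continuity of $F_\Omega$.

In case (b), a convergent translation of $h$ reduces the proof to $\lambda_n=|m_n|^2$ and $b=0$. Fix $h$, and put
$$z=m_n+h,\qquad \sigma_n^2=z^t\Omega_nz,\qquad x_n=\frac{|z|^2-\lambda_n}{2\sigma_n}.$$
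Then $\sigma_n\to\infty$ and $x_n\to x=\nu^th/\sqrt{\nu^t\Omega\nu}$. With the eigenvalues and eigenbasis of $\Omega_n$,
$$
\log M_t=-\frac t2(|z|^2-\lambda_n)-\frac{t^2}2\sum_j\frac{\omega_jz_j^2}{1-t\omega_j}-\frac12\sum_j\log(1-t\omega_j).
$$
Hence $\log M_{r/\sigma_n}\to-rx-r^2/2$ for every real $r$. For $r<0$,
$$
\log M_{r/\sigma_n}\le|rx_n|-\frac{r^2}{2(1+|r|\omega_1/\sigma_n)},
$$
which gives an integrable majorant of $M_{r/\sigma_n}$ for large $n$. In \eqref{upper}, use dominated convergence for $r<0$ and Fatou's lemma for $r>0$. We obtain $\limsup f_n(h)\le\Phi(x)=f(h)$.

Exactness supplies the other half. The mean of $f_n$ under $\N_p(0,\Omega_n)$ is $1/2$, and so is the mean of $f$ under $\N_p(0,\Omega)$. Under the latter law, both $f_n-f$ and $(f_n-f)^+$ therefore have means tending to $0$. The same follows for $|f_n-f|$. \qed

\begin{Lemma}\label{plug}
Let $Z_n=m_n+\zeta_n+o_P(1)$, where $\zeta_n$ converges in law to $\N_p(0,\Omega)$. Let $k_n\to\infty$, and let $\widehat\Omega_n\to\Omega$ in probability. Assume that $\widehat\Omega_n=\Omega_n^*+o_P(k_n^{-1/2})$ for some symmetric matrix $\Omega^*_n$ independent of $\zeta_n$. Then, in cases (a) and (b),
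$$F^{(k_n)}_{\widehat\Omega_n}(Z_n,\lambda_n)=f(\zeta_n)+o_P(1).$$
\end{Lemma}

\pf{Lemma \ref{plug}}
We may assume that both matrices are positive definite. By Pinsker's inequality, the total variation distance between $\N_p(0,\widehat\Omega_n)^{\otimes k_n}$ and $\N_p(0,\Omega_n^*)^{\otimes k_n}$ is $O_P(\sqrt{k_n}\|\widehat\Omega_n-\Omega_n^*\|)=o_P(1)$. So we may replace $\widehat\Omega_n$ by $\Omega_n^*$.

Construct the matrix $W_n$ with mean $\Omega_n^*$ from auxiliary independent standard Gaussian vectors. It is independent of $\zeta_n$ and converges to $\Omega$ in probability. Put $f_n(h)=F_{W_n}(m_n+h,\lambda_n)$ and $h_n=Z_n-m_n$. By boundedness and the conditional Jensen inequality, it suffices to prove that $f_n(h_n)-f(h_n)\to0$ in probability. By Lemma \ref{limit}, $\int_K|f_n-f|\to0$ in probability for every compact $K$.

Fix $r>0$. Let $E_n$ be the event that all coordinates of $Z_n$, in a measurably chosen eigenbasis of $W_n$, exceed $r$ in absolute value. By independence,
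$$
\PP(E_n^c)\le p\sup_{|e|=1,\ x\in\R}\PP(|e^t\zeta_n-x|\le2r)+o(1)\le c\,r+o(1),
$$
where $c$ depends only on $\Omega$. The last step uses compactness of the sphere and P\'olya's theorem.

On $E_n$, monotonicity places $f_n(h_n)$ between the averages of $f_n$ over two cubes of side $r$ with a vertex at $h_n$. These cubes correspond to decreasing, and to increasing, the absolute values of all coordinates of $Z_n$. Hence, on $E_n$,
$$
|f_n(h_n)-f(h_n)|\le r^{-p}\int_{|h-h_n|\le r\sqrt p}|f_n-f|+\sup_{|h-h_n|\le r\sqrt p}|f(h)-f(h_n)|.
$$
The sequence $h_n$ is tight and $f$ is continuous. Let $n\to\infty$, and then $r\to0$. \qed

\subsection{Proof of Theorem \ref{R2}}

It suffices to argue along a suitable subsequence of an arbitrary sequence $P_n\in\mathcal P$. By invariance, assume that $X=\widetilde X$ and $Y=\eta^t\widetilde X+\tilde\varepsilon$. Put
$$
a_n=\sqrt{1-R^2},\qquad m_n=a_n\sqrt n\,\eta,\qquad Z_n=a_n\sqrt n\,\widehat\eta,\qquad\widehat\Omega_n=a_n^2\widehat\Omega.
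$$
Then $(a_n,a_n\eta)$ is a unit vector, $|m_n|^2=nR^2$, and $a_n|\xi|\le|S|^2$. By Assumption \ref{A}, we may suppose that $a_n^2\Omega(P_n)$ converges to a positive definite matrix $\Omega$. By scale equivariance,
\begin{equation}\label{rescale}
\widehat F_n(r)=F^{(k_n)}_{\widehat\Omega_n}(Z_n,\lambda),\qquad\text{with}\quad\lambda=\frac{a_n^2nr}{1-r}.
\end{equation}
We first check the hypotheses of Lemma \ref{plug}.

\paragraph{Linearization.} Let $\widehat c$ be the empirical covariance of $\widetilde X$ and $\tilde\varepsilon$. The residuals and $\widehat\sigma$ do not depend on $\eta$, and
$$
a_n\widehat\eta=\big(\widehat\Sigma^{1/2}a_n\eta+a_n\widehat\Sigma^{-1/2}\widehat c\,\big)/\widehat\sigma.
$$
The empirical moments of $S$ of order at most two have errors $O_P(n^{-1/2})$. Taylor's formula at $(\widehat\Sigma,\widehat c,\widehat\sigma)=(I,0,1)$ gives
$$
Z_n-m_n=\frac{a_n}{\sqrt n}\sum_{i=1}^n\xi_i+o_P(1).
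$$
Uniform integrability implies Lindeberg's condition, so this converges in law to $\N_p(0,\Omega)$.

Let $\widehat{\mathbf m}$ be the vector of empirical moments of $S$ of order at most four. Expanding the products $\widehat\xi_i\widehat\xi_i^t$ shows that $\widehat\Omega_n=\Psi(a_n,a_n\eta,\widehat{\mathbf m})$. The function $\Psi$ does not depend on $n$, and it is smooth wherever the covariance matrix of $S$ is invertible. At the true moments its value is $a_n^2\Omega(P_n)$. These moments are bounded and $S$ has identity covariance, so $\Psi$ is Lipschitz on a fixed neighborhood of them. The weak law of large numbers for uniformly integrable arrays gives $\widehat\Omega_n\to\Omega$ in probability.

\paragraph{Decoupling.} Let $\ell_n=n^{1/16}$, and let $\mathcal G_n$ be the $\sigma$-field generated by the variables $S_i\1_{|S_i|>\ell_n}$. In $\widehat{\mathbf m}$, replace the contribution of the observations with $|S_i|\le\ell_n$ by its expectation. This gives a $\mathcal G_n$-measurable vector $\mathbf m^*$, and
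$$
\E|\widehat{\mathbf m}-\mathbf m^*|^2=O\Big(n^{-1}\E\big[(1+|S|^8)\1_{|S|\le\ell_n}\big]\Big)=O(\ell_n^4/n)=O(n^{-3/4}).
$$
Let $\Omega_n^*=\Psi(a_n,a_n\eta,\mathbf m^*)$ when this is defined, and $\Omega_n^*=\Omega$ otherwise. Then $\widehat\Omega_n-\Omega_n^*=O_P(n^{-3/8})=o_P(k_n^{-1/2})$.

Next let $S'_i=S_i$ if $|S_i|\le\ell_n$. Otherwise, let $S'_i$ be an independent draw from the law of $S$ given $|S|\le\ell_n$. The $S'_i$ are i.i.d. and independent of $\mathcal G_n$. Compute $\xi'_i$ from $S'_i$, and put $\zeta_n=a_nn^{-1/2}\sum_i(\xi'_i-\E\xi'_i)$. This vector is independent of $\Omega_n^*$. By uniform integrability,
$$
\E\Big|\zeta_n-\frac{a_n}{\sqrt n}\sum_i\xi_i\Big|^2\le a_n^2\E|\xi'_1-\xi_1|^2\le2\,\E\big[(|S_1|^4+|S'_1|^4)\1_{|S_1|>\ell_n}\big]\longrightarrow0.
$$
So Lemma \ref{plug} applies.

\paragraph{Conclusion.} The value $r=R^2$ corresponds to $\lambda=|m_n|^2$ in \eqref{rescale}. Along a subsequence we are in case (a) with $\lambda=|m|^2$, or in case (b) with $b=0$. In both cases, $f$ maps $\N_p(0,\Omega)$ to the uniform law. This proves Item 1. Item 3 follows from case (a), since $a_n\to1$ when $nR^2$ is bounded.

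For Item 2, take a subsequence along which $m_n/|m_n|\to\nu$. Apply case (b) to $\sqrt\lambda=|m_n|+b$ for each real $b$. The pivot is monotone in $b$, and its limit is continuous and strictly monotone. Also $|Z_n|=|m_n|+\nu^t\zeta_n+o_P(1)$. So, on the scale $x=\sqrt\lambda$, the endpoints of $I_n$ are
$$|Z_n|\pm c_\delta\sqrt{\nu^t\Omega\nu}+o_P(1).$$
The map back to $r$ is $x\mapsto x^2/(na_n^2+x^2)$. It sends $|Z_n|$ to $\widehat R^2$. Within a bounded distance of $|m_n|$, its derivative is $2a_n^2(R^2/n)^{1/2}(1+o(1))$. Finally,
$$
4a_n^4R^2\,\nu^t\Omega\nu\sim4a_n^8\,\eta^t\Omega(P_n)\eta=V,
$$
because $2a_n^4\eta^t\xi=\big((1-R^2)(Y-\E Y)^2-\varepsilon^2\big)/\Var(Y)$. This proves Item 2. \qed

\section{Related results and extensions}\label{sec:rel}

We end with a stable form of the uniqueness theorem and two extensions of Section \ref{sec:R2}.

\subsection{Nearly exact tests}

One may look numerically for a test that is nearly similar, as van Garderen and van Giersbergen \cite{GG} do for mediation. In our problem, monotone regions with bounded first component that become exact have only one possible limit.

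\begin{Corollary}\label{stable}
Let $\lambda>0$ and $s\in(0,1)$. Let $C_n$ be monotone sets contained in a fixed slab $\{|z_1|\le c\}$. If $\PP_m(Z\in C_n)\to s$ whenever $|m|^2=\lambda$, then $\1_{C_n}\to\1_{\{F(\cdot,\lambda)<s\}}$ in $\mathbb L^1_{\loc}$.
\end{Corollary}

\pf{Corollary \ref{stable}}
A monotone set meets each line parallel to an axis in an interval. A translation of length $h$ along an axis therefore changes its indicator by at most $2h(2K)^{p-1}$ in $\mathbb L^1([-K,K]^p)$. By the Kolmogorov--Riesz theorem, every subsequence of $(\1_{C_n})$ has a further subsequence that converges almost everywhere. Along the latter, $\liminf C_n$ is monotone, proper and $s$-exact at $\lambda$. Theorem \ref{main} identifies it. \qed

\subsection{Partial correlations and dependent sequences}

Let $X_0$ be a vector of confounding variables. The partial $R^2$ is the coefficient computed from the residuals of $Y$ and $X$ after projection on $(1,X_0)$. Suppose that these residuals satisfy Assumption \ref{A}, and that the standardized vector $X_0$ has uniformly integrable fourth moments. Then Theorem \ref{R2} holds for the interval computed from the empirical residuals. Indeed, by orthogonality, estimating the projections changes the empirical second moments only by $O_P(1/n)$. Moreover $\widehat\Omega$ is still a smooth function of empirical moments of order at most four. The proof applies after appending the standardized $X_0$ to $S$.

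Lemma \ref{plug} does not require independent observations. It applies to a stationary sequence whenever $\widehat\eta$ satisfies a central limit theorem whose limiting covariance is invertible and can be estimated with error $o_P(k_n^{-1/2})$. In that case $\Omega_n^*$ can be taken deterministic.

\subsection{Remaining questions}

We do not know whether the word ``proper'' can be removed from Theorem \ref{main}. We have also made no numerical study. The sets $A_s$ can be approximated through the convex problem \eqref{energy}, but a direct discretization becomes expensive as $p$ grows. The bound \eqref{upper} needs only one-dimensional integrals, and in the Gaussian problem it gives a conservative upper confidence limit in any dimension.

\end{document}
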